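# (γ,δ)-Similarity without Stability: An Exact LMI Test for Linear Systems with Markov Jumps and Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pirastehzad, van der Schaft and Besselink characterized (γ,δ)-similarity of asymptotically stable linear time-invariant systems by a linear matrix inequality (LMI). We give a necessary and sufficient LMI that needs no stability, stabilizability or detectability assumption. It covers finite-dimensional linear systems with feedthrough, multiplicative Brownian noise, and coefficients switched by a finite time-homogeneous Markov chain, compared in mean square from zero initial state. The test remains exact when the defining inequality has no margin. Whenever two such systems are similar, a static mode-dependent feedback generates the matching disturbance and keeps the error bound on every finite horizon, for all locally square-integrable inputs. We also split similarity into a subspace condition, free of γ and δ, and a strict LMI, free of the disturbance weights. Without noise and jumps, the subspace condition is an internal model property. A switched circuit is solved in closed form.

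## I. Introduction

Verification and design of interconnected systems rely on relations that say when one component may stand in for another. Many components are not asymptotically stable: vehicles, tanks and lossless capacitors all contain integrators. They may also suffer random failures and parameter fluctuations. This paper gives an exact test for the approximate comparison of such components when their dynamics are linear.

Simulation [2] requires each trajectory of one system to be reproduced exactly by the other, while approximate simulation [3] bounds the mismatch pointwise in time. Pirastehzad, van der Schaft and Besselink [1] introduced (γ,δ)-similarity, which bounds the $\mathcal L_2$ norm of the mismatch. Their main result [1, Theorems 2 and 3] is that, for asymptotically stable time-invariant systems, this relation is equivalent to a strict LMI. They name inputs outside $\mathcal L_2$ as a problem for future work.

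The stability assumption cannot simply be deleted from that result. Its LMI produces a feedback that stabilizes both systems through the disturbance of the second one. It is therefore infeasible whenever the first system is not asymptotically stable, even if the systems are similar.

Our aim is a characterization without this assumption, valid also under Markov jumps and multiplicative noise. We make three contributions, all for zero initial states and mean-square norms.

First, we prove that (γ,δ)-similarity is equivalent to a finite, non-strict LMI (Theorem 1). The equivalence holds for each fixed choice of weights, including the boundary case without margin. The matrix unknowns may be singular, and their images describe the subspaces on which the two states must be kept.

Second, the same theorem shows that the matching disturbance can always be generated by a static mode-dependent feedback. This feedback gives the error bound on every finite horizon for all locally square-integrable inputs. For such inputs, this answers the question raised in [1].

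Third, we eliminate the disturbance weights and recover a strict LMI, at the price of one subspace condition (Theorem 2). That condition holds exactly when the systems are similar for some γ and δ. For systems without noise and jumps, we express it through their unstable output modes (Corollary 1).

The closest results lie in $H_\infty$ theory. For deterministic systems with internal stability and a strict bound, the equivalence of open-loop and feedback control is classical [4], [5], and it underlies [1]. Unstable modes that cannot be stabilized are treated in deterministic synthesis with unstable weights [6], [7]. Stochastic $H_\infty$ theory [8], [9] concerns strict bounds achieved by mean-square stabilizing controllers. Here no stabilizing controller need exist, and the disturbance is not assumed to come from a controller at all. Sun [10] showed that finite open-loop values of a stochastic linear-quadratic game need not yield a saddle point, and obtained feedback solutions under uniform convexity and concavity. In our setting, that hypothesis would mean that the zero disturbance already achieves the bound.

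Our proof uses no Riccati equation. We pass to an adjoint inequality, in the spirit of Douglas' lemma [11], and apply Willems' construction of storage functions [12] to the adjoint system. The elimination of feedback gains is related to the strict and non-strict projection lemmas [13], [14]. The return to a strict LMI is an instance of facial reduction [15].

Section II states the notion and Section III characterizes it. Section IV specializes to systems without noise and jumps, Section V treats an example, and Section VI concludes. Two longer proofs are in the Appendix.

*Notation.* We write $X^+$ for the Moore–Penrose inverse and $\operatorname{col}$ for vertical stacking. For processes, $\langle u,v\rangle_T=\mathbb E\int_0^Tu^\top v\,\mathrm dt$ and $\|u\|_T^2=\langle u,u\rangle_T$, with the subscript omitted when $T=\infty$. The space $\mathcal L_2$ consists of the progressively measurable processes with $\|u\|<\infty$, and $\mathcal L_{2e}$ of those with $\|u\|_T<\infty$ for all finite $T$. We use Finsler's lemma in this form: if a quadratic form on a finite-dimensional space is positive definite on the kernel of a linear map $b$, then adding $\nu|b(\cdot)|^2$ makes it positive definite for all large $\nu$.

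## II. (γ,δ)-Similarity

Let $W=(W_1,\dots,W_r)$ be a standard Brownian motion, and put $W_0(t)=t$. Let $\theta$ be an independent Markov chain on $\{1,\dots,M\}$ with constant jump rates $\lambda_{ij}\ge0$, where we set $\lambda_{ii}=0$. Its initial distribution is arbitrary, and modes that are almost surely never visited are discarded. The filtration is the augmented one generated by $(W,\theta)$.

For $\ell=1,2$, consider

$$
\Sigma_\ell:\quad
\begin{aligned}
\mathrm dx_\ell&=\sum_{k=0}^r\big(A^{(\ell)}_{\theta k}x_\ell+B^{(\ell)}_{\theta k}u_\ell+E^{(\ell)}_{\theta k}d_\ell\big)\,\mathrm dW_k,\\
y_\ell&=C^{(\ell)}_\theta x_\ell+D^{(\ell)}_\theta u_\ell+G^{(\ell)}_\theta d_\ell,
\end{aligned}\tag{1}
$$

with state $x_\ell$, input $u_\ell$, disturbance $d_\ell$ and output $y_\ell$. The two systems have equal input dimensions and equal output dimensions. Their real coefficient matrices are otherwise arbitrary, and $x_\ell(0)=0$ unless stated otherwise.

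Solutions of linear stochastic equations with $\mathcal L_{2e}$ inputs satisfy $\mathbb E\sup_{t\le T}|x(t)|^2<\infty$. Consequently, the martingale terms in all our applications of Itô's formula have mean zero.

**Definition 1.** Let $\gamma,\delta>0$. We call $\Sigma_2$ *(γ,δ)-similar* to $\Sigma_1$, and write $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$, when some $\varepsilon,\eta,\mu>0$ have the following property. For all $u_1,u_2,d_1\in\mathcal L_2$, one can find $d_2\in\mathcal L_2$ with

$$
\|y_1-y_2\|^2\le\gamma\|u_1-u_2\|^2+(\delta-\varepsilon)\|\operatorname{col}(u_1,u_2)\|^2+(\mu-\varepsilon)\|d_1\|^2-\eta\|d_2\|^2.\tag{2}
$$

**Remark 1.** For $r=0$ and $M=1$ all signals are deterministic, and this is [1, Definition 1] without the stability requirement. In general, $d_2$ may be chosen with knowledge of the entire processes $u_1,u_2,d_1$, but it cannot anticipate $W$ or $\theta$. The outputs themselves need not lie in $\mathcal L_2$.

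## III. Characterization

We first derive an LMI from a finite-horizon form of (2). We then construct a feedback from any solution of that LMI, and finally remove $\varepsilon$, $\eta$ and $\mu$.

As in [1], we combine the two systems. Put $x=\operatorname{col}(x_1,x_2)\in\mathbb R^n$, $w=\operatorname{col}(u_1,u_2,d_1)$ and $z=y_1-y_2$. In mode $i$,

$$
\mathrm dx=\sum_{k=0}^rf_k\,\mathrm dW_k,\qquad f_k=A_{ik}x+B_{ik}d_2+E_{ik}w,\qquad z=C_ix+D_id_2+G_iw,\tag{3}
$$

where, with subscripts suppressed,

$$
A=\begin{bmatrix}A^{(1)}&0\\0&A^{(2)}\end{bmatrix},\quad
B=\begin{bmatrix}0\\E^{(2)}\end{bmatrix},\quad
E=\begin{bmatrix}B^{(1)}&0&E^{(1)}\\0&B^{(2)}&0\end{bmatrix},
$$

$$
C=\begin{bmatrix}C^{(1)}&-C^{(2)}\end{bmatrix},\quad D=-G^{(2)},\quad G=\begin{bmatrix}D^{(1)}&-D^{(2)}&G^{(1)}\end{bmatrix}.
$$

The proofs in this section do not use the block structure. They apply to every system of the form (3), also when $w$ is absent. With

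$$
Q=\begin{bmatrix}\bar Q&0\\0&\mu I\end{bmatrix}-\varepsilon I,\qquad
\bar Q=\begin{bmatrix}(\gamma+\delta)I&-\gamma I\\-\gamma I&(\gamma+\delta)I\end{bmatrix},\tag{4}
$$

inequality (2) is the case $T=\infty$ of

$$
\|z\|_T^2+\eta\|d_2\|_T^2\le\langle w,Qw\rangle_T.\tag{5}
$$

In Lemmas 2–4, $Q$ is any symmetric matrix, $\eta>0$, and $\nu=1/\eta$.

To state the LMI, let $\mathcal O_1,\dots,\mathcal O_M$ be the smallest subspaces of $\mathbb R^n$ such that

$$
\operatorname{im}C_i^\top\subseteq\mathcal O_i,\qquad A_{ik}^\top\mathcal O_i\subseteq\mathcal O_i\ \ (0\le k\le r),\qquad \mathcal O_j\subseteq\mathcal O_i\ \text{ if }\lambda_{ij}>0.\tag{6}
$$

They are obtained from the subspaces $\operatorname{im}C_i^\top$ by at most $nM$ enlargements. Let $\Pi_i$ be the orthogonal projection onto $\mathcal O_i$. Call $X=(X_1,\dots,X_M)$ *admissible* if each $X_i$ is symmetric positive semi-definite with $\operatorname{im}X_i\subseteq\mathcal O_i$.

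We use dual variables $v=(p,q_1,\dots,q_r,s_1,\dots,s_M,\zeta)$, where $\zeta$ has the dimension of $z$ and the other entries lie in $\mathbb R^n$. Writing $q_0=p$, define

$$
a_i(v)=\sum_{k=0}^rA_{ik}^\top q_k+C_i^\top\zeta,\quad
b_i(v)=\sum_{k=0}^rB_{ik}^\top q_k+D_i^\top\zeta,\quad
e_i(v)=\sum_{k=0}^rE_{ik}^\top q_k+G_i^\top\zeta,
$$

so that

$$
\sum_{k=0}^rq_k^\top f_k+\zeta^\top z=a_i(v)^\top x+b_i(v)^\top d_2+e_i(v)^\top w.\tag{7}
$$

Let $\mathcal D_i$ be the space of those $v$ with $q_0,\dots,q_r\in\mathcal O_i$, with $s_j\in\mathcal O_j$ if $\lambda_{ij}>0$, and with $s_j=0$ otherwise. Put

$$
\Psi_i(X;v)=|\zeta|^2-2p^\top X_ia_i(v)+\sum_{k=1}^rq_k^\top X_iq_k+\sum_j\lambda_{ij}\big(s_j^\top X_js_j-2p^\top X_is_j+p^\top X_ip\big).\tag{8}
$$

Our test is

$$
\Psi_i(X;v)+\nu|b_i(v)|^2-2e_i(v)^\top w+w^\top Qw\ge0\quad\text{for all }i,\ v\in\mathcal D_i\text{ and vectors }w.\tag{9}
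$$

The left side is a quadratic form in $(v,w)$ whose coefficients are affine in $(X,\nu,Q)$. Thus (9) is an LMI with one block per mode.

The subspaces $\mathcal O_i$ are the images of the observability Gramians. This fact is standard (cf. [9]), and we include the short proof.

**Lemma 1.** *Let $Z_i(0)=0$ and*

$$
\dot Z_i=A_{i0}^\top Z_i+Z_iA_{i0}+\sum_{k=1}^rA_{ik}^\top Z_iA_{ik}+\sum_j\lambda_{ij}(Z_j-Z_i)+C_i^\top C_i.\tag{10}
$$

*Then $Z_i(t)\succeq0$ and $\operatorname{im}Z_i(t)=\mathcal O_i$ for all $t>0$.*

*Proof.* By (6), the flow of (10) preserves the symmetric tuples with $\operatorname{im}Z_i\subseteq\mathcal O_i$. This gives one inclusion.

For the motion of (3) with $w=0$ and $d_2=0$, started at $\xi$ in mode $i$, Itô's formula gives $\xi^\top Z_i(t)\xi=\|C_\theta x\|_t^2$. This is nonnegative, nondecreasing and analytic in $t$. Hence $\mathcal N_i=\ker Z_i(t)$ does not depend on $t>0$.

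Let $\xi\in\mathcal N_i$, so that $\dot Z_i\xi=0$. By (10), $\xi^\top\dot Z_i\xi$ is a sum of nonnegative terms. Therefore $C_i\xi=0$, $A_{ik}\xi\in\mathcal N_i$ for $k\ge1$, and $\xi\in\mathcal N_j$ if $\lambda_{ij}>0$. The equation $\dot Z_i\xi=0$ now reads $Z_iA_{i0}\xi=0$. So the subspaces $\mathcal N_i^\perp$ satisfy (6), and they contain $\mathcal O_i$ by minimality. ∎

The next lemma, proved in Appendix A, establishes necessity of the LMI.

**Lemma 2.** *Suppose that for every finite $T$ and every $w\in\mathcal L_{2e}$, some $d_2\in\mathcal L_{2e}$ satisfies (5). Then (9) has an admissible solution.*

For the converse we must allow $X$ to be singular. Given an admissible $X$, set $P_i=X_i^+$ and $\mathcal V_i=\operatorname{im}X_i+\mathcal O_i^\perp$. Given a mode $i$ and vectors $x\in\mathcal V_i$ and $w$, call a vector $d_2$ *compatible* if $f_0,\dots,f_r\in\mathcal V_i$ and if $x\in\mathcal V_j$ whenever $\lambda_{ij}>0$. Define

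$$
H_i(P;x,w,d_2)=2x^\top P_if_0+\sum_{k=1}^rf_k^\top P_if_k+\sum_j\lambda_{ij}x^\top(P_j-P_i)x+|z|^2+\eta|d_2|^2.
$$

**Lemma 3.** *For every admissible $X$, every $x\in\mathcal V_i$ and every vector $w$,*

$$
\min_{d_2\ \mathrm{compatible}}H_i(P;x,w,d_2)=\sup_{v\in\mathcal D_i,\ X_ip=\Pi_ix}\Big\{2e_i(v)^\top w-\Psi_i(X;v)-\nu|b_i(v)|^2\Big\},\tag{11}
$$

*where a minimum over the empty set is $+\infty$.*

*Proof.* Let $\mathcal A$ be the affine set over which the supremum is taken, and let $g(v)$ be the expression in braces. For $v\in\mathcal A$, put

$$
\begin{aligned}
\Lambda(d_2,v)={}&2p^\top f_0+\sum_{k=1}^r(2q_k^\top f_k-q_k^\top X_iq_k)+2\zeta^\top z-|\zeta|^2+\eta|d_2|^2\\
&+\sum_j\lambda_{ij}(2s_j^\top x-s_j^\top X_js_j-x^\top P_ix).
\end{aligned}
$$

This function is concave in $v$. The entry $p$ ranges over $P_ix+\mathcal V_i^\perp$. Moreover, $\sup_{q\in\mathcal O_i}(2q^\top f-q^\top X_iq)$ equals $f^\top P_if$ if $f\in\mathcal V_i$, and $+\infty$ otherwise. Maximizing entry by entry shows that $\sup_{\mathcal A}\Lambda(d_2,\cdot)$ equals $H_i$ if $d_2$ is compatible, and $+\infty$ otherwise.

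By (6), $a_i(v)$ and all $s_j$ lie in $\mathcal O_i$. In their inner products with $x$ we may therefore replace $x$ by $X_ip$. Also $x^\top P_ix=p^\top X_ip$. Together with (7), this gives

$$
\Lambda(d_2,v)=g(v)+\eta|d_2+\nu b_i(v)|^2.\tag{12}
$$

Hence the left side of (11) is at least the right side.

If the right side is finite, the concave quadratic function $g$ attains its supremum at some $v^*\in\mathcal A$. Put $d_2^*=-\nu b_i(v^*)$. By (12), the concave function $\Lambda(d_2^*,\cdot)$ is stationary on $\mathcal A$ at $v^*$, with value $g(v^*)$. Its supremum is thus $g(v^*)$. So $d_2^*$ is compatible and attains equality in (11). ∎

**Lemma 4.** *Let $X$ be an admissible solution of (9). There are matrices $F_i,L_i$ such that the feedback $d_2=F_\theta x+L_\theta w$ has the following property. For every $w\in\mathcal L_{2e}$ and every initial state $x(0)\in\mathcal V_{\theta(0)}$, one has $x(t)\in\mathcal V_{\theta(t)}$ for all $t$, and for all finite $T$,*

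$$
\mathbb E\,x(T)^\top P_{\theta(T)}x(T)+\|z\|_T^2+\eta\|d_2\|_T^2\le\mathbb E\,x(0)^\top P_{\theta(0)}x(0)+\langle w,Qw\rangle_T.\tag{13}
$$

*Proof.* By (9), the right side of (11) is at most $w^\top Qw$. So for all $x\in\mathcal V_i$ and $w$, the minimum is attained by a compatible $d_2$ with $H_i\le w^\top Qw$. In particular, $\mathcal V_i\subseteq\mathcal V_j$ if $\lambda_{ij}>0$.

The compatibility constraints are linear in $(x,w,d_2)$, and $H_i$ is a quadratic form that is strictly convex in $d_2$. The minimizer is therefore unique and linear in $(x,w)$. Extend it linearly to all $x\in\mathbb R^n$ to obtain $F_ix+L_iw$.

Under this feedback, $x\in\mathcal V_i$ implies $f_k\in\mathcal V_i$ for every $w$. During a stay in mode $i$, the component of $x$ orthogonal to $\mathcal V_i$ thus solves a homogeneous linear equation, and it remains zero if it starts at zero. At a jump from $i$ to $j$, the state is continuous and $\mathcal V_i\subseteq\mathcal V_j$. Induction over the jumps gives $x(t)\in\mathcal V_{\theta(t)}$. Itô's formula for $x^\top P_\theta x$, with $H_\theta\le w^\top Qw$, now gives (13). ∎

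These lemmas combine into the main result.

**Theorem 1.** *Consider any two systems (1). Let $Q$ be symmetric, $\eta>0$ and $\nu=1/\eta$. The following are equivalent.*

- *(a) For every $w\in\mathcal L_2$, some $d_2\in\mathcal L_2$ satisfies (5) with $T=\infty$.*
- *(b) For every finite $T$ and every $w\in\mathcal L_{2e}$, some $d_2\in\mathcal L_{2e}$ satisfies (5).*
- *(c) The LMI (9) has an admissible solution.*
- *(d) There are matrices $F_i,L_i$ such that $d_2=F_\theta x+L_\theta w$ satisfies (5) for all $w\in\mathcal L_{2e}$ and all finite $T$.*

*In particular, $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$ if and only if there are $\varepsilon,\mu,\nu>0$ and an admissible $X$ that satisfy (9) with $Q$ as in (4).*

*Proof.* To obtain (b) from (a), set $w$ to zero after time $T$ and discard the part of the left side of (5) that lies beyond $T$. Lemma 2 gives (b)⇒(c). Lemma 4 with $x(0)=0$ gives (c)⇒(d). Letting $T\to\infty$ for $w\in\mathcal L_2$ gives (d)⇒(a), where $d_2\in\mathcal L_2$ because $\eta>0$. ∎

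**Remark 2.** Since $Q$ is arbitrary, the theorem also characterizes (2) with $\varepsilon=0$. The LMI is jointly affine in $(X,\gamma,\delta,\varepsilon,\mu,\nu)$, so the achievable pairs $(\gamma,\delta)$ form a convex set. This set depends on the initial distribution of $\theta$ only through the set of reachable modes.

**Remark 3.** The implication (a)⇒(d) fails for general time-varying coefficients. Take $\dot x_1=\mathbf 1_{[1,2]}u_1$, $\dot x_2=\mathbf 1_{[0,1]}d_2$ and $y_\ell=\mathbf 1_{[2,3]}x_\ell$. The choice $d_2(t)=u_1(t+1)$ gives $y_1=y_2$, so (2) holds for all $\gamma,\delta>0$ with $\varepsilon=\eta=\mu=\delta/2$. But for $w=\operatorname{col}(\mathbf 1_{[1,2]},0,0)$, every linear feedback gives $d_2=0$ on $[0,1)$. Then $\|z\|=1$, which forces $\gamma+\delta>1$.

For stable systems, [1, Theorem 3] removes $\mu$ and $\eta$ by Finsler's lemma. That lemma needs strict inequality, so we must first identify the directions in which (9) cannot be strict.

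Let $\mathcal S$ be the set of admissible $X$ with $\Psi_i(X;v)+|b_i(v)|^2\ge0$ on $\mathcal D_i$ for all $i$. It is convex and contains $0$. Define

$$
\mathcal R_i=\sum_{X\in\mathcal S}\operatorname{im}X_i,
$$

$$
\mathcal K_i=\{v\in\mathcal D_i:\ q_0,\dots,q_r\perp\mathcal R_i,\ \ s_j\perp\mathcal R_j\text{ for all }j,\ \ \zeta=0,\ \ b_i(v)=0\}.
$$

These subspaces do not depend on the weights or on how $w$ enters (3). An average of finitely many elements of $\mathcal S$ gives an $X^\circ\in\mathcal S$ with $\operatorname{im}X_i^\circ=\mathcal R_i$ for all $i$. Since $\Psi_i(tX;v)=t\Psi_i(X;v)+(1-t)|\zeta|^2$, we also have, for admissible $X$ and $\nu>0$,

$$
\Psi_i(X;\cdot)+\nu|b_i|^2\ge0\text{ on }\mathcal D_i\text{ for all }i\quad\Longrightarrow\quad\min\{1,1/\nu\}\,X\in\mathcal S.\tag{14}
$$

The following lemma is proved in Appendix B.

**Lemma 5.**

1. *If $X$ is admissible and $\operatorname{im}X_j\subseteq\mathcal R_j$ for all $j$, then $\Psi_i(X;v+v')=\Psi_i(X;v)$ for all $v\in\mathcal D_i$ and $v'\in\mathcal K_i$.*
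2. *There is $\hat X\in\mathcal S$ such that, for all $i$, $\operatorname{im}\hat X_i=\mathcal R_i$ and $\Psi_i(\hat X;v)+|b_i(v)|^2>0$ on $\mathcal D_i\setminus\mathcal K_i$.*

Partition $e_i=\operatorname{col}(e_i^1,e_i^2,e_i^3)$ according to $w=\operatorname{col}(u_1,u_2,d_1)$.

**Theorem 2.** *For any two systems (1) and $\gamma,\delta>0$, one has $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$ if and only if both of the following hold.*

- *(i) For every $i$, the map $e_i$ vanishes on $\mathcal K_i$.*
- *(ii) There are $X_i\succeq0$ with $\operatorname{im}X_i=\mathcal R_i$ such that, for every $i$ and every $v\in\mathcal D_i\setminus\mathcal K_i$ with $b_i(v)=0$,*

$$
\Psi_i(X;v)>\frac{|e_i^1(v)+e_i^2(v)|^2}{2\delta}+\frac{|e_i^1(v)-e_i^2(v)|^2}{2(2\gamma+\delta)}.\tag{15}
$$

*Condition (i) alone is equivalent to similarity for some $\gamma,\delta>0$.*

*Proof.* Note that the right side of (15) equals $e_i^\top\operatorname{diag}(\bar Q^{-1},0)e_i$.

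*If part:* By (i) and Lemma 5, the maps $\Psi_i(X;\cdot)$, $b_i$ and $e_i$ are well defined on $\mathcal D_i/\mathcal K_i$. By (15) and Finsler's lemma, there is $\nu>0$ for which

$$
\Psi_i+\nu|b_i|^2-e_i^\top\operatorname{diag}(\bar Q^{-1},0)e_i
$$

is positive definite on this quotient for all $i$. As $\varepsilon\to0$ and $\mu\to\infty$, the matrix $Q$ in (4) is eventually positive definite, and $Q^{-1}\to\operatorname{diag}(\bar Q^{-1},0)$. Hence $\Psi_i+\nu|b_i|^2\ge e_i^\top Q^{-1}e_i$ for suitable $\varepsilon,\mu>0$. Completing the square in $w$ gives (9), and Theorem 1 applies.

*Only if part:* Take $X,\varepsilon,\mu,\nu$ from Theorem 1. Setting $w=0$ in (9) and using (14) gives $\operatorname{im}X_i\subseteq\mathcal R_i$. For $v\in\mathcal K_i$, inequality (9) then reduces to $2e_i(v)^\top w\le w^\top Qw$ for all $w$. This forces $e_i(v)=0$, which is (i).

Let $Q_0=Q+\varepsilon I\succ0$ and $c=\varepsilon/\lambda_{\max}(Q_0)$. If $b_i(v)=0$, the choice $w=Q_0^{-1}e_i(v)$ in (9) yields

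$$
\Psi_i(X;v)\ge(1+c)\,e_i^\top Q_0^{-1}e_i.
$$

Put $X'=(X+c\hat X)/(1+c)$, whose images are the $\mathcal R_i$. As $\Psi_i$ is affine in $X$,

$$
\Psi_i(X';v)\ge e_i^\top Q_0^{-1}e_i+\frac{c}{1+c}\Psi_i(\hat X;v).
$$

The last term is positive for $v\notin\mathcal K_i$, and $Q_0^{-1}\succeq\operatorname{diag}(\bar Q^{-1},0)$. So $X'$ satisfies (ii).

Finally, suppose (i) holds. The form $\Psi_i(\hat X;\cdot)$ is positive definite on the kernel of $b_i$ in $\mathcal D_i/\mathcal K_i$. Hence $\hat X$ satisfies (15) once $\delta$ is large enough. ∎

**Remark 4.** Suppose both systems are exponentially mean-square stable. Then the Gramians converge to an equilibrium $P$ of (10) with $\operatorname{im}P_i=\mathcal O_i$, and $H_i(P;x,0,0)=0$. Lemma 3 with $x=P_i^+p$ shows that $(P_i^+)_i\in\mathcal S$. Hence $\mathcal R_i=\mathcal O_i$ and $\mathcal K_i=\{0\}$. This is why condition (i) does not appear in [1].

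## IV. Systems without Noise and Jumps

Let $r=0$ and $M=1$, and drop the subscripts $i$ and $k$. Then $\mathcal O=\mathcal N^\perp$, where $\mathcal N$ is the unobservable subspace of $(C,A)$.

Let $\mathcal X^-(A)$ and $\mathcal X^+(A)$ be the spectral subspaces of $A$ for the open left and the closed right half-plane. Let $\langle A|B\rangle$ be the reachable subspace, and $\mathcal X_s=\mathcal X^-(A)+\langle A|B\rangle$ the stabilizable subspace. The *unstable output modes* of a triple $(A,B,C)$ form the function space

$$
\mathcal Y(A,B,C)=\{t\mapsto Ce^{At}\xi:\ \xi\in\mathcal X^+(A)\cap\langle A|B\rangle\}.
$$

Let the columns of $V$ be an orthonormal basis of $\Pi\mathcal X_s$, and let those of $N$ be a basis of $\ker[\,B^\top V\ \ D^\top]$. Let $\bar E$ and $\bar G$ consist of the columns of $E$ and $G$ that multiply $u_1$ and $u_2$.

**Corollary 1.** *Let $r=0$ and $M=1$. Then $\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2$ for some $\gamma,\delta>0$ if and only if*

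$$
\mathcal Y\big(A^{(1)},[B^{(1)}\ E^{(1)}],C^{(1)}\big)+\mathcal Y\big(A^{(2)},B^{(2)},C^{(2)}\big)\subseteq\mathcal Y\big(A^{(2)},E^{(2)},C^{(2)}\big).\tag{16}
$$

*For given $\gamma,\delta>0$, similarity holds if and only if (16) holds and some $Y\succ0$ satisfies*

$$
N^\top\left(\begin{bmatrix}V^\top AVY+YV^\top A^\top V&YV^\top C^\top\\CVY&-I\end{bmatrix}+\begin{bmatrix}V^\top\bar E\\\bar G\end{bmatrix}\bar Q^{-1}\begin{bmatrix}V^\top\bar E\\\bar G\end{bmatrix}^\top\right)N\prec0.\tag{17}
$$

*Proof.* We first show that $\mathcal R=\Pi\mathcal X_s$, working with $w$ absent and $\eta=1$.

Let $x(0)\in\mathcal R$. Lemma 4, applied to $X^\circ$, gives a trajectory with $d_2,z\in\mathcal L_2$, and hence with $Cx\in\mathcal L_2$. The system modulo $\mathcal N$ is observable, so a stabilizing output injection shows that $\Pi x\in\mathcal L_2$. The class of $x$ modulo $\mathcal N+\mathcal X_s$ is then square integrable. It evolves autonomously with spectrum in the closed right half-plane, so it is zero. Thus $\mathcal R\subseteq\Pi\mathcal X_s$.

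Conversely, the system induced on $(\mathcal N+\mathcal X_s)/\mathcal N\cong\Pi\mathcal X_s$ is stabilizable. A stabilizing gain $F$ and a Lyapunov equation give $P\succeq0$ with image $\Pi\mathcal X_s$ and with $H(P;x,0,Fx)\le0$ on $\mathcal N+\mathcal X_s$. This subspace is $A$-invariant and contains $\operatorname{im}B$, so $Fx$ is compatible. Lemma 3 gives $P^+\in\mathcal S$, which proves the claim.

It follows that $\mathcal K$ consists of the $v$ with $\zeta=0$ and $p\perp\mathcal N+\mathcal X_s$. So condition (i) of Theorem 2 reads $\operatorname{im}E\subseteq\mathcal N+\mathcal X_s$. Every $A$-invariant subspace splits along $\mathcal X^-\oplus\mathcal X^+$, so this inclusion is equivalent to

$$
\langle A|E\rangle\cap\mathcal X^+\subseteq(\mathcal N\cap\mathcal X^+)+(\langle A|B\rangle\cap\mathcal X^+).
$$

On $\mathcal X^+$, the map $\xi\mapsto Ce^{A\cdot}\xi$ has kernel $\mathcal N\cap\mathcal X^+$. The inclusion therefore says that $\mathcal Y(A,E,C)\subseteq\mathcal Y(A,B,C)$, which is (16) by the block structure of (3). Under this condition, substituting $X=VYV^\top$ and $p\in\operatorname{im}V$ turns (15) into (17). ∎

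Condition (16) is an internal model property. Every unstable output mode excited by $u_1$, $u_2$ or $d_1$ must be reproducible through $d_2$. In particular, an unstable system is similar to itself for some γ and δ only if its disturbance can reproduce the unstable output modes of its input.

If $A$ is Hurwitz, (16) is vacuous. If moreover $(C,A)$ is observable and there is no feedthrough, (17) is the LMI of [1, Theorem 3] with the gain variable eliminated.

## V. Illustrative Example

Consider two circuit nodes with voltages $y_\ell=x_\ell$ governed by

$$
\begin{aligned}
\mathrm dx_1&=(\omega x_1+g_1u_1+d_1)\,\mathrm dt+\rho x_1\,\mathrm dW_1,\\
\mathrm dx_2&=(\omega x_2+g_2u_2+\chi_\theta d_2)\,\mathrm dt+\rho x_2\,\mathrm dW_1.
\end{aligned}
$$

Here $g_\ell$ is an inverse capacitance, $\omega\ge0$ models a lossless or active element, and $\rho$ measures its fluctuation. The source $d_2$ acts through a switch, with $\chi_1=1$ and $\chi_2=0$. The switch fails at rate $\lambda_{12}=\alpha>0$ and is repaired at rate $\lambda_{21}=\beta>0$. Neither system is asymptotically mean-square stable.

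The error $z=x_1-x_2$ is itself the state of a scalar system (3), with $\mathcal O_i=\mathbb R$ and

$$
a_i=\omega p+\rho q_1+\zeta,\qquad b_i=-\chi_ip,\qquad e_i=\operatorname{col}(g_1p,-g_2p,p).
$$

Put $\Delta=\beta-2\omega-\rho^2$. At $\zeta=X_2p$, $q_1=\rho p$ and $s_1=0$, we find $\Psi_2=(\Delta X_2-X_2^2)p^2$. If $\Delta\le0$, every $X\in\mathcal S$ therefore has $X_2=0$. The vector with $p=1$ and all other entries zero then lies in $\mathcal K_2$, so condition (i) of Theorem 2 fails.

Now let $\Delta>0$ and $X_1,X_2>0$. In mode 1, the constraint $b_1=0$ means $p=0$, and there $\Psi_1=\zeta^2+X_1q_1^2+\alpha X_2s_2^2$ is positive definite. In mode 2, the form is strictly convex in $(\zeta,q_1,s_1)$, and

$$
\min_{\zeta,q_1,s_1}\Psi_2=\big(\Delta X_2-X_2^2-\beta X_2^2/X_1\big)p^2.
$$

The supremum of this coefficient over $X_1,X_2>0$ is $\Delta^2/4$. By Finsler's lemma and (14), $\mathcal R_i=\mathbb R$ and $\mathcal K_i=\{0\}$. Theorem 2 now gives the exact region:

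$$
\Sigma_1\preccurlyeq_{\gamma,\delta}\Sigma_2\iff\Delta>0\ \text{ and }\ \frac{(g_1-g_2)^2}{2\delta}+\frac{(g_1+g_2)^2}{2(2\gamma+\delta)}<\frac{\Delta^2}{4}.
$$

The failure rate $\alpha$ does not enter. For lossless capacitors with $\omega=\rho=0$, $g_1=1$ and $g_2=1.1$, similarity with $\gamma=0.01$ and $\delta=0.001$ holds exactly when $\beta>2\sqrt{110}\approx20.98$. By Theorem 1(d), the finite-horizon error bound then also holds for constant input currents, under which $x_1$ can grow without bound.

## VI. Conclusion

We characterized (γ,δ)-similarity by a finite LMI for linear systems with Markov jumps and multiplicative noise, with no stability assumption. In this class, a disturbance chosen with knowledge of the whole input process achieves no better bound than a static feedback, and that feedback also handles locally square-integrable inputs. Instability adds one subspace condition to a strict LMI. Whether the compositional results of [1] extend to unstable components is not addressed here.

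## Appendix

### A. Proof of Lemma 2

We work on the path space of $(W,\theta)$, and write $\mathbb P_i$ and $\mathbb E_i$ when $\theta(0)=i$. Let $N_j$ count the jumps into mode $j$, and let $\tilde N_j(t)=N_j(t)-\int_0^t\lambda_{\theta(t')j}\,\mathrm dt'$ be the compensated martingale. Consider the adjoint equation

$$
\mathrm dp=-a_\theta(v)\,\mathrm dt+\sum_{k=1}^rq_k\,\mathrm dW_k+\sum_j\big(s_j-p(t-)\big)\,\mathrm d\tilde N_j.\tag{18}
$$

Thus $p$ jumps to $s_j$ when $\theta$ jumps to $j$.

A *test trajectory from mode $i$* is a pair of processes $(v,w)$ under $\mathbb P_i$ with three properties:

- all entries other than $p$ are predictable and square integrable;
- $p$ solves (18) from a deterministic *initial value* $p(0)\in\mathcal O_i$;
- all entries, including $p$, vanish from some deterministic time $T$ on.

We do not require $v(t)\in\mathcal D_{\theta(t)}$. The test trajectories form a vector space $\mathcal T_i$, on which we define the quadratic cost

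$$
J=\mathbb E_i\int_0^\infty\sigma_\theta(v,w)\,\mathrm dt,\qquad\sigma_j(v,w)=|\zeta|^2+\nu|b_j(v)|^2-2e_j(v)^\top w+w^\top Qw.
$$

*Step 1: $J\ge0$ on $\mathcal T_i$ if $\mathbb P(\theta(0)=i)>0$.* Extend a given test trajectory by zero on the event $\theta(0)\ne i$. For its $w$ and $T$, choose $d_2$ satisfying (5). Since $x(0)=0$ and $p(T)=0$, Itô's formula for $p^\top x$ and (7) give

$$
\langle\zeta,z\rangle_T=\langle b_\theta,d_2\rangle_T+\langle e_\theta,w\rangle_T.
$$

Consequently,

$$
\mathbb P(\theta(0)=i)\,J=\|\zeta-z\|_T^2+\nu\|b_\theta+\eta d_2\|_T^2+\big(\langle w,Qw\rangle_T-\|z\|_T^2-\eta\|d_2\|_T^2\big)\ge0.
$$

*Step 2: every $\xi\in\mathcal O_i$ is an initial value.* By Lemma 1, $\xi=Z_i(1)x_0$ for some $x_0$. Let $x$ be the motion of (3) from $x_0$ with $w=0$ and $d_2=0$. On $[0,1)$, set

$$
p=Z_\theta(1-t)x,\quad q_k=Z_\theta(1-t)A_{\theta k}x\ \ (k\ge1),\quad s_j=Z_j(1-t)x,\quad\zeta=C_\theta x,\quad w=0,
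$$

using $\theta(t-)$ in $q_k$ and $\zeta$. Itô's formula and (10) give (18). Moreover $p(0)=\xi$ and $p(t)\to0$ as $t\to1$. Extension by zero gives a test trajectory.

*Step 3: concatenation.* For each $j$, let $\tau_j:\mathcal O_j\to\mathcal T_j$ be an affine map such that $\tau_j(\xi)$ has initial value $\xi$. Linear maps of this kind exist, by Step 2 applied to a basis. The function $\varphi_j(\xi)=J(\tau_j(\xi))$ is a polynomial of degree at most two.

Fix $i$, a vector $\bar v\in\mathcal D_i$ and a vector $\bar w$. Under $\mathbb P_i$, solve (18) forward from $p(0)=\bar p$. Let all entries other than $p$ take their barred values while $\theta(t-)=i$, and be zero otherwise. By (6), the drift and diffusion between jumps keep $p$ in $\mathcal O_\theta$. A jump to mode $j$ sends $p$ to $\bar s_j$ or to $0$. Hence $p(t)\in\mathcal O_{\theta(t)}$ for all $t$.

At a time $h>0$, continue with $\tau_{\theta(h)}(p(h))$, evaluated on the shifted path $\big(W(h+\cdot)-W(h),\theta(h+\cdot)\big)$. This continuation is a linear combination of finitely many shifted test trajectories, with square-integrable coefficients known at time $h$. By the Markov property, the result belongs to $\mathcal T_i$, has initial value $\bar p$, and has cost

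$$
c_\varphi(h)=\mathbb E_i\Big[\int_0^h\sigma_\theta\,\mathrm dt+\varphi_{\theta(h)}(p(h))\Big].\tag{19}
$$

Formula (19) defines $c_\varphi$ for any polynomials $\varphi_j$ of degree at most two. We have $c_\varphi(0)=\varphi_i(\bar p)$, and Itô's formula with dominated convergence gives the right derivative

$$
\begin{aligned}
c_\varphi'(0)={}&\sigma_i(\bar v,\bar w)-\nabla\varphi_i(\bar p)^\top\Big(a_i(\bar v)+\sum_j\lambda_{ij}(\bar s_j-\bar p)\Big)\\
&+\frac12\sum_{k=1}^r\bar q_k^\top\nabla^2\varphi_i\,\bar q_k+\sum_j\lambda_{ij}\big(\varphi_j(\bar s_j)-\varphi_i(\bar p)\big).
\end{aligned}\tag{20}
$$

*Step 4: $J\ge0$ on every $\mathcal T_j$.* Suppose that $J\ge0$ on $\mathcal T_i$ and that $\lambda_{ij}>0$, so $j\ne i$. Let $\tau\in\mathcal T_j$ have initial value $\xi_0$. In Step 3, start from linear maps and replace the $j$-th one by $\xi\mapsto\tau+\tau_j(\xi-\xi_0)$. Take $\bar s_j=\xi_0$ and all other barred entries zero.

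Then $c_\varphi(0)=0$, and (20) gives $c_\varphi'(0)=\lambda_{ij}J(\tau)$. Since $c_\varphi(h)\ge0$ for all $h>0$, we obtain $J(\tau)\ge0$. Every mode is reachable from a mode covered by Step 1, so the claim follows by induction.

*Step 5: the storage function.* For $\xi\in\mathcal O_j$, let $S_j(\xi)$ be the infimum of $J$ over the trajectories in $\mathcal T_j$ with initial value $\xi$. By Steps 2 and 4, it is the square of a quotient seminorm of a semi-inner product space. Hence $S_j(\xi)=\xi^\top X_j\xi$ for an admissible $X$.

Let $\kappa>0$. For each vector of an orthonormal basis of $\mathcal O_j$, choose a test trajectory with that initial value and with cost within $\kappa$ of the infimum. Extending linearly gives a map $\tau_j$ with $\varphi_j(\xi)=\xi^\top Y_j\xi$. On $\mathcal O_j$ we have $Y_j\succeq X_j$ and $\operatorname{tr}(Y_j-X_j)\le n\kappa$. Thus $Y_j\to X_j$ as $\kappa\to0$.

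Step 3 gives $S_i(\bar p)\le c_\varphi(h)$. Letting $\kappa\to0$ with $h$ fixed yields $c_S(0)\le c_S(h)$, and so $c_S'(0)\ge0$. By (20) and (8), $c_S'(0)$ is the left side of (9) at $(\bar v,\bar w)$. ∎

### B. Proof of Lemma 5

For the first statement, (8) and the definition of $\mathcal K_i$ give

$$
\Psi_i(X;v+v')-\Psi_i(X;v)=-2p^\top X_im,\qquad m=a_i(v')+\sum_j\lambda_{ij}s_j'.
$$

Apply this to $X^\circ$, with $v'$ replaced by $tv'$ for $t\in\mathbb R$. Since $X^\circ\in\mathcal S$ and $b_i(v')=0$, the function $t\mapsto-2t\,p^\top X_i^\circ m$ is bounded below for each $p\in\mathcal O_i$. Hence $X_i^\circ m=0$, that is, $m\perp\mathcal R_i$. So $X_im=0$, as required.

For the second statement, let $w$ be absent and $\eta=1$. Let $P_i^\circ$ and $\mathcal V_i$ be those associated with $X^\circ$. Write $H_i=\Gamma_i(P;x,d_2)+|z|^2+|d_2|^2$, where $\Gamma_i$ is linear in $P$. By Lemma 3, each $x\in\mathcal V_i$ has a compatible $d_2$ with

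$$
\Gamma_i(P^\circ;x,d_2)\le-|z|^2-|d_2|^2.\tag{21}
$$

Put $U_i=\int_0^1Z_i(t)\,\mathrm dt$. Integrating (10) gives

$$
\Gamma_i(U;x,0)=x^\top Z_i(1)x-|C_ix|^2.
$$

By (6) and $\operatorname{im}U_j\subseteq\mathcal O_j$, the expression $\Gamma_i(U;x,d_2)$ is a quadratic form in $(\Pi_ix,d_2)$. Also, $Z_i(1)$ is positive definite on $\mathcal O_i$, and $C_ix=z-D_id_2$. Young's inequality therefore gives $c_1,c_2>0$ such that, for all $i$, $x$ and $d_2$,

$$
\Gamma_i(U;x,d_2)\ge c_1|\Pi_ix|^2-c_2\big(|z|^2+|d_2|^2\big).\tag{22}
$$

Let $\Theta_i$ be the orthogonal projection onto $\mathcal R_i$. Choose $t\in(0,1/c_2]$ so small that every $\hat P_i=2P_i^\circ-t\,\Theta_iU_i\Theta_i$ is positive definite on $\mathcal R_i$. Then $\hat X_i=\hat P_i^+$ has image $\mathcal R_i$, so $\hat X$ and $X^\circ$ have the same subspaces $\mathcal V_i$.

On $\mathcal V_j$ we have $\Theta_j=\Pi_j$. For compatible $d_2$, replacing each $U_j$ by $\Theta_jU_j\Theta_j$ thus leaves $\Gamma_i$ unchanged. With $d_2$ as in (21), inequalities (21) and (22) give

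$$
H_i(\hat P;x,0,d_2)\le-tc_1|\Pi_ix|^2.
$$

For $v\in\mathcal D_i$, Lemma 3 applied to $\hat X$ and $x=\hat X_ip$ now yields

$$
\Psi_i(\hat X;v)+|b_i(v)|^2\ge tc_1|\hat X_ip|^2.
$$

So $\hat X\in\mathcal S$. If the left side vanishes, then $\hat X_ip=0$, and the left side reduces to

$$
|\zeta|^2+|b_i(v)|^2+\sum_{k=1}^rq_k^\top\hat X_iq_k+\sum_j\lambda_{ij}s_j^\top\hat X_js_j.
$$

Each of these nonnegative terms is then zero, which means that $v\in\mathcal K_i$. ∎

## References

[1] A. Pirastehzad, A. van der Schaft, and B. Besselink, "Comparison of nondeterministic stable linear systems by (γ,δ)-similarity," *IEEE Trans. Autom. Control*, vol. 69, pp. 8617–8632, 2024. Statement numbers refer to the preprint "Comparison of non-deterministic linear systems by (γ,δ)-similarity," arXiv:2303.11015.

[2] A. J. van der Schaft, "Equivalence of dynamical systems by bisimulation," *IEEE Trans. Autom. Control*, vol. 49, 2004.

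[3] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] A. A. Stoorvogel, *The $H_\infty$ Control Problem: A State Space Approach*. Prentice Hall, 1992.

[5] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[6] T. Mita, X. Xin, and B. D. O. Anderson, "Extended $H_\infty$ control: $H_\infty$ control with unstable weights," *Automatica*, vol. 36, 2000.

[7] H. Köroğlu, "$H_\infty$ synthesis with unstable weighting filters: An LMI solution," in *Proc. IEEE Conf. Decision and Control*, 2013, pp. 2429–2434.

[8] D. Hinrichsen and A. J. Pritchard, "Stochastic $H^\infty$," *SIAM J. Control Optim.*, vol. 36, 1998.

[9] V. Dragan, T. Morozan, and A.-M. Stoica, *Mathematical Methods in Robust Control of Linear Stochastic Systems*. Springer, 2006.

[10] J. Sun, "Two-person zero-sum stochastic linear-quadratic differential games," *SIAM J. Control Optim.*, vol. 59, 2021; arXiv:2005.11701.

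[11] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[12] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[13] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

[14] T. J. Meijer, T. Holicki, S. J. A. M. van den Eijnden, C. W. Scherer, and W. P. M. H. Heemels, "The non-strict projection lemma," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[15] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, 1981.
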